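# Which Operator Shadows Are Possible? The Consistency of Single-Site OTOCs Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator shadows make it cheap to measure every single-site out-of-time-ordered correlator (OTOC) of an $n$-qubit system. We ask which of the resulting $3n\times3n$ tables can occur. The analogous question for the local marginals of a quantum state is QMA-complete. For unitary dynamics we prove that it is NEXP-complete at inverse-polynomial precision, and undecidable if the $n$ qubits may be coupled to a bath of unknown size. In contrast, for noisy echoes with a bath it is a semidefinite program. With a bath, the spectral norm of the table also answers the unitary question up to a constant rescaling. As a by-product, deciding whether a 2-local Hamiltonian has a pure state of low energy and high entanglement entropy is NEXP-complete.

## I. Introduction

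Experiments on many-body systems usually report a short list of local expectation values. Not every list is possible, because all its entries must come from one global object. Knowing which lists are possible tells us whether reported data can be correct and what inequalities they obey.

For quantum states this is the marginal problem, and its complexity is settled. Consistency of local density matrices is QMA-complete [1, 2], even if the global state must be pure [3, 4]. The same holds for checking the predictions of a local classical shadow [5, 6].

Chiew, Angrisani and Holmes [7] recently carried classical shadows over to dynamics. They treat a Heisenberg operator $O(t)$ as a state of $2n$ qubits, whose two-qubit correlations are the single-site OTOCs, and they determine the cost of measuring these. Here we ask the converse question: *given a table of single-site OTOCs, is there any dynamics that produces it?* Vectorization suggests that this is just another marginal problem. We show that the unitarity of $O(t)$ changes the answer.

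Our first set of results concerns relaxed versions of the question. For the noisy echoes of Ref. [7], one bath qubit is as good as an arbitrarily large bath, and the possible tables are described by a semidefinite program. For unitary dynamics with a bath, they lie between two spectral-norm balls whose radii do not depend on $n$.

Our second and main set of results settles the unitary problem itself (Table I). It is NEXP-complete without a bath and equivalent to the halting problem with one. Both statements use only single-site probes. The first holds at a precision that operator shadows reach with polynomially many runs.

| Global object | Local data | Complexity | Source |
|---|---|---|---|
| State, mixed or pure | two-qubit marginals | QMA-complete | [1–4] |
| Noisy echo, any bath | single-site OTOCs | in EXP | Theorem 1 |
| Unitary dynamics, no bath | single-site OTOCs | **NEXP-complete** | Theorem 3 |
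| Unitary dynamics, any bath | single-site OTOCs | **RE-complete** | Theorem 4 |
| Highly entangled pure state | 2-local energy | **NEXP-complete** | Corollary 1 |

*Table I. Complexity of deciding whether local data come from a global object.*

## II. Framework

Consider $n$ qubits together with a *bath* of dimension $D$. The bath is at infinite temperature and takes part in the dynamics and its reversal, but is not probed. The case $D=1$ is a closed system. Write $\tau$ for the normalized trace. The *table* of a unitary $V$ on system and bath is the real matrix

$$C^V_{PQ}=\tau(V^\dagger PVQ),\qquad P,Q\in\{X_j,Y_j,Z_j\}_{j=1}^n .$$

For $D=1$ this equals $\langle\!\langle V|P\otimes Q^T|V\rangle\!\rangle$, where $|V\rangle\!\rangle$ is the vectorization of $V$.

Fix a non-identity Pauli operator $O$. We distinguish three kinds of OTOC table.

- A *unitary table* is $C^V$ for $V=O(t)=U^\dagger OU$, with any finite $D$. These $V$ are exactly the traceless Hermitian unitaries, so the choice of $O$ is immaterial.
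- A *closed table* is a unitary table with $D=1$.
- A *noisy table* has entries $\tau(\mathcal E(P)\,O\,\mathcal E(Q)\,O)$, where $\mathcal E$ is a doubly stochastic channel on system and bath. These are the OTOCs of the echo $\mathcal E^\dagger\circ\widetilde O\circ\mathcal E$ of Ref. [7], where $\widetilde O$ is conjugation by $O$.

Operator shadows estimate all entries to error $\epsilon$ in $\mathcal O(\log n/\epsilon^2)$ runs [7]. Each kind of table gives a decision problem.

**OTOC Consistency Problem.** The input is a rational symmetric $3n\times3n$ matrix $C$ and an integer $1/\epsilon$ in unary. Accept if $C$ is a table of the given kind. Reject if every such table differs from $C$ by more than $\epsilon$ in some entry.

## III. Algorithms

*Noisy echoes.* The echo is quadratic in $\mathcal E$, and the bath is unbounded. Neither feature turns out to matter.

**Theorem 1 (Noisy tables).** *The noisy tables are exactly the matrices $\tau(P\,T(Q))$, with $T$ a self-adjoint doubly stochastic channel on $n$ qubits. Each is realized with one bath qubit. Their consistency problem is in EXP.*

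*A coarse test.* Up to a constant factor, there is a polynomial-time criterion that applies to unitary tables too. Here $\|C\|$ is the spectral norm.

**Theorem 2 (Spectral criterion).** *Every noisy or unitary table has $\|C\|\le1$. Conversely, every real symmetric $C$ with*

$$\|C\|\le\frac{2\ln(1+\sqrt2)}{3\pi}=0.187\ldots$$

*is a limit of unitary tables.*

Both theorems are proved in Appendix B, the second with Krivine's rounding trick [9].

*Exhaustive search.* A full-rank $2^nD\times2^{n-1}D$ matrix $B$ over $\mathbb Q(\mathrm i)$ defines a traceless Hermitian unitary $2B(B^\dagger B)^{-1}B^\dagger-\mathbb I$. Entries with $\mathcal O(n+\log(D/\epsilon))$ bits suffice to approximate any such unitary to error $\epsilon/4$. Guessing $B$ places the closed problem in NEXP. Enumerating $D$ and $B$ places the problem with a bath in RE.

## IV. Lower bounds and separations

*Closed systems.* Our main result matches the first of these upper bounds.

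**Theorem 3 (Closed tables).** *OTOC consistency for closed tables is NEXP-complete under polynomial-time many-one reductions.*

*Proof sketch.* The full proof is in Appendices C–E. The $ZZ$ entries are linear in the doubly stochastic matrix $|V_{x'x}|^2$. They therefore determine the mean of any quadratic cost of transporting a bit string $x$ to a bit string $x'$. We design a cost that forces $V$ to be close to a chosen permutation $\pi$, multiplied by $2^n$ unknown phases.

The entries with $X$ and $Y$ probes then compare the phases at the two ends of a hypercube edge, but only if $\pi$ maps that edge to an edge. We choose $\pi$ so that these edges form the wiring of an exponentially large constraint system. The phases hold a probabilistically checkable proof for a NEXP statement [10]. Unused phases cancel the entries that would depend on this proof, so the reduction can write down the entire table. ∎

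Since NP $\ne$ NEXP, closed tables have no efficient classical test and no short classical certificates. They are also unlikely to have simple models. Suppose every closed table could be matched to error $\epsilon$ by an $n$-qubit circuit $U$ of size $\mathrm{poly}(n,1/\epsilon)$. Measuring the operator shadow of a proposed circuit would then give NEXP $=$ QCMA.

The NEXP-hardness in Ref. [11] comes from exponentially many particles, whereas our instances have polynomially many. Optimizing an explicitly given bilinear form over unitaries is NP-hard [12]. The difficulty here is that the unitary has dimension $2^n$ while we control only $9n^2$ correlators of a fixed shape.

As a further consequence, we obtain a result on Hamiltonians. Gharibian and Kamminga [8] showed that detecting a low-energy state with high entropy on a subregister is complete for qq-QAM, a subclass of PSPACE. Their no-instances exclude all such *mixed* states, and they point out that this does not capture the question about the entanglement of pure states. We can classify that question.

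**Corollary 1 (Entangled low-energy states).** *Given a 2-local Hamiltonian on $n+n$ qubits with $\|H\|\le1$, a number $a$, and $1/\epsilon$ in unary, it is NEXP-complete to distinguish the following cases.*

1. *Some pure state with $n$ bits of entanglement entropy has energy at most $a$.*
2. *Every pure state with entanglement entropy at least $n-\epsilon^2/4$ has energy at least $a+\epsilon$.*

Purity is known to cause a similar jump for proof systems with internally separable witnesses [13].

*Systems with a bath.* The same reduction works with matrices in place of phases.

**Theorem 4 (Unitary tables).** *OTOC consistency for unitary tables is RE-complete, and in particular undecidable.*

*Proof sketch.* The phases become unitaries on the bath. We use the constraints to say that these encode a perfect strategy for a nonlocal game, and invoke MIP\* $=$ RE [14]. Details are in Appendices C–E. ∎

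The closest precedents are the links between Connes' embedding problem, Gram matrices of unitaries [15], and factorizable channels [16]. In view of Ref. [14], they lead one to expect undecidability when an *entire channel* is specified. Theorem 4 shows that single-site data already suffice.

**Corollary 2 (Separations).** *No computable function of $n$ and $\epsilon$ bounds the bath dimension needed to match every unitary table to error $\epsilon$. Moreover, for some $n$ there is a linear inequality on single-site OTOCs that holds for all unitary dynamics, with any bath, and fails for a noisy echo.*

## V. Discussion

A vectorized Heisenberg operator can be measured like any other state, but it is both pure and maximally entangled. Purity alone leaves the consistency problem in QMA. Maximally mixed halves alone leave it a semidefinite program. Together they make it NEXP-complete.

Our hard instances are not geometrically local, and they need a precision that improves with $n$. Open questions include (i) the complexity at constant entrywise precision, (ii) the exact complexity for noisy tables, and (iii) the best constant in Theorem 2.

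# Appendix

## A. Preliminaries

We write $\|A\|_2^2=\tau(A^\dagger A)$, so that $\|AB\|_2\le\|A\|\,\|B\|_2$. For a matrix-valued function of a bit string $z$, the square $\|\cdot\|_2^2$ also includes the average over uniform $z$. The string $z+e_i$ is $z$ with bit $i$ flipped. Two strings are *adjacent* if they differ in one bit. We use two known results.

**Fact 1 (Oracle satisfiability [10]).** *The following problem is NEXP-complete. Given a Boolean formula $B$ in $r+3s+3$ variables, decide whether some $A:\{0,1\}^s\to\{0,1\}$ makes $B(w,A(w^1),A(w^2),A(w^3))$ true for all $w=(w^0,w^1,w^2,w^3)\in\{0,1\}^{r+3s}$.*

**Fact 2 (MIP\* $=$ RE [14], synchronous form).** *From a Turing machine one can compute a finite two-player game with the following properties. If the machine halts, there are finite-dimensional projective measurements $\{E^x_a\}_a$ with $\tau(E^x_aE^y_b)=0$ whenever the questions $(x,y)$ can occur and the answers $(a,b)$ lose. Otherwise, no finite-dimensional entangled strategy wins with probability above $1/2$.*

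We also need an axis-parallel low-degree test. This is standard [10, 17], and we include a proof to fix the parameters. Let $\mathbb F$ be a finite field. *Low degree* means degree at most $d$ in each variable. For $F:\mathbb F^k\to\mathbb F$, call an axis-parallel line *good* if $F$ has degree at most $d$ on it. Let $\beta(F)$ be the fraction of lines that are not good, summed over the $k$ directions.

**Lemma 1.** *Let $\eta\le1/(4(d+2))$ and $kd/|\mathbb F|\le\eta/4$. If $\beta(F)\le\eta/8$, then $F$ differs from a low-degree polynomial on at most an $\eta$ fraction of points.*

*Proof.* We prove the conclusion for functions of $j\le k$ variables under the weaker hypothesis $\beta\le\frac\eta4(1-d/|\mathbb F|)^j$. The case $j=0$ is trivial.

Among the slices that fix the last variable, some $d+1$ have $\beta$-value at most $\beta/(1-d/|\mathbb F|)$. Approximate these by induction, and interpolate to obtain a low-degree $G$. Then $F=G$ on every good line in the last direction that meets those slices at correctly approximated points. Hence $\Delta=\Pr[F\ne G]\le(d+1)\eta+\beta\le1/2$.

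On a good line, $F$ and $G$ agree everywhere or at no more than $d$ points. The Efron–Stein inequality for the indicator of $F\neq G$ gives $\Delta(1-\Delta)\le\beta+jd/|\mathbb F|\le\eta/2$. Thus $\Delta\le\eta$. ∎

## B. Noisy tables and the spectral criterion

*Proof of Theorem 1.* Given $\mathcal E$, let $T(A)$ be the normalized partial trace over the bath of $\mathcal E^\dagger(O\,\mathcal E(A\otimes\mathbb I)\,O)$. This map is completely positive, unital and self-adjoint, and it reproduces the table.

Conversely, given $T$, let $\mathcal E_0$ measure one bath qubit and apply $T$ on outcome 1. It is doubly stochastic, and $\mathcal E_0(P)=P\otimes|0\rangle\langle0|+T(P)\otimes|1\rangle\langle1|$. With $X$ acting on the bath,

$$\tau(\mathcal E_0(P)X\mathcal E_0(Q)X)=\tfrac12\tau(P\,T(Q))+\tfrac12\tau(T(P)\,Q)=\tau(P\,T(Q)).$$

To obtain $\mathcal E$, follow $\mathcal E_0$ by a unitary that conjugates $X$ to $O$.

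The Choi states of these channels $T$ are the positive matrices in an affine space through $\mathbb I/4^n$. The distance from $C$ to the noisy tables is therefore a strictly feasible semidefinite program of size $2^{\mathcal O(n)}$, which the ellipsoid method solves in exponential time. ∎

*Proof of Theorem 2.* The Pauli operators are orthonormal and doubly stochastic channels contract $\|\cdot\|_2$, so $\|C\|\le1$.

For the converse, direct sums over the bath show that the closure of the unitary tables is convex. Put $K_{PQ}=\sin(\frac{3\pi}2C_{PQ})$. The spectral norm is submultiplicative under entrywise products, so $\|K\|\le\sinh(\frac{3\pi}2\|C\|)\le1$. Hence there are two standard Gaussian vectors with cross-covariance $K$. Their sign vectors $\varepsilon,\varepsilon'$ are each uniform on $\{\pm1\}^{3n}$, and

$$\mathbb E\,\varepsilon'_P\varepsilon_Q=\tfrac2\pi\arcsin K_{PQ}=3C_{PQ}.$$

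By Birkhoff's theorem, we may take $\varepsilon'=g(\varepsilon)$ for a random permutation $g$ independent of $\varepsilon$.

The eight Bloch vectors $(\pm1,\pm1,\pm1)/\sqrt3$ form four orthonormal qubit bases. Give each qubit a four-level bath that records the basis. This yields an orthonormal basis $\{|\varepsilon\rangle\}$ of system and bath with $\langle\varepsilon|P|\varepsilon\rangle=\varepsilon_P/\sqrt3$. Let $G=\sum_\varepsilon\pm|g(\varepsilon)\rangle\langle\varepsilon|$, with independent uniform signs. Then $\mathbb E\,C^G=C$.

With one more bath qubit, $G\otimes|1\rangle\langle0|+G^\dagger\otimes|0\rangle\langle1|$ is a traceless Hermitian unitary whose table is the symmetric part of $C^G$. Since $C$ is symmetric, convexity completes the proof. ∎

## C. Hard constraint systems

### 1. Systems of projections

A *projection system* consists of an integer $m\ge0$ in unary, a finite set of labels, and a list of rules. An *assignment of dimension $D$* gives a projection $E_a(z)$ on $\mathbb C^D$ for each label $a$ and each $z\in\{0,1\}^m$. There are two kinds of rule.

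- A *sum rule* is a list $S$ of labels. Its error is $\|\sum_{a\in S}E_a-\mathbb I\|_2$.
- A *shift rule* is a triple $(a,b,i)$. Its error is $\|\mathbf 1[z_i=0]\,(E_b(z+e_i)-E_a(z))\|_2$.

The *defect* of an assignment is its largest error. We write $N$ for the size of the system.

**Lemma 2.** *An instance of Fact 1 can be converted in polynomial time into a projection system and a number $\gamma\ge1/\mathrm{poly}(N)$. For yes-instances, some assignment of dimension 1 has defect 0. For no-instances, all assignments of dimension 1 have defect at least $\gamma$.*

*Proof.* We use arithmetization [10] and the quotient certificates of Ref. [18]. Put $k=r+3s$, $d=\max(|B|,2)$ and $\eta=1/(4(k+d+3))$. Let $|\mathbb F|$ be the least power of two above $4kd^2/\eta$. Let $\widehat B$ be the arithmetization of $\neg B$, which has total degree at most $d$.

A proof consists of functions $F_0,\dots,F_{2s}$ and $G_j,G'_j$ for $j\le k$, all from $\mathbb F^k$ to $\mathbb F$. At a uniform point $w$, the verifier checks the following.

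1. All axis-parallel lines through $w$ are good for all the functions.
2. $F_0$ is constant on those lines whose direction lies outside the block $w^1$.
3. $F_t(w)=F_{t-1}(\theta_tw)$ for $1\le t\le2s$. For $t\le s$, the map $\theta_t$ swaps $w^1_t$ with $w^2_t$, and $\theta_{s+t}$ swaps $w^2_t$ with $w^3_t$.
4. At $w$, we have $\widehat B(w,F_0,F_s,F_{2s})=\sum_j(w_j^2-w_j)G_j$ and $F_0^2-F_0=\sum_j(w_j^2-w_j)G_j'$.

For a yes-instance, take $F_0$ to be the multilinear extension of $A(w^1)$, and define the other $F_t$ by check 3. Successive division by the polynomials $w_j^2-w_j$ gives $G_j$ and $G'_j$. The verifier then always accepts.

Conversely, suppose it rejects with probability at most $\eta/(8k)$. Lemma 1 replaces each function by a nearby low-degree polynomial. Read check 2 as comparing $w$ with a uniform point on the line. Each identity in checks 2–4 then involves at most $k+3$ function values, each at a uniform point. So the polynomials satisfy it with probability above $1/2$. Its total degree is at most $3kd^2\le|\mathbb F|/2$, so it holds identically by the Schwartz–Zippel lemma. Restricting $F_0$ to Boolean points gives a satisfying $A$.

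It remains to express the verifier by rules. Identify $\mathbb F^k$ additively with $\{0,1\}^m$. The verifier reads only points that differ from $w$ in at most two coordinates. It is therefore a polynomial-size circuit in the bits of $z$ and the proof bits at polynomially many fixed translates of $z$. Take one label for each output bit of each proof function, and build the circuit as follows.

- The sum rule $(a)$ forces $a=1$, and the sum rule $(a,b)$ forces $b=\neg a$. This gives constant labels $\mathbf 0$ and $\mathbf 1$.
- The sum rules $(p_0,p_1,p_2,p_3)$, $(p_0,p_1,a)$ and $(p_0,p_2,b)$ force $p_3=a\wedge b$.
- The shift rules $(a,\mathbf 0,i)$ and $(\mathbf 1,a,i)$ force $a(z)=z_i$.
- The shift rules $(a,b,i)$ and $(b,a,i)$ force $b(z)=a(z+e_i)$.

Finally, force the output to be 1. An assignment of defect below $\gamma$ violates each rule on at most a $\gamma^2$ fraction of points. Translations preserve the uniform measure, so a union bound shows that its proof is rejected with probability at most $\mathrm{poly}(N)\gamma^2$. Choose $\gamma$ to make this at most $\eta/(8k)$. ∎

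**Lemma 3.** *From a Turing machine one can compute a projection system and a rational $\gamma>0$. If the machine halts, some assignment has defect 0. Otherwise, all assignments of all dimensions have defect at least $\gamma$.*

*Proof.* Take the game of Fact 2, with $t$ possible answers, and set $m=0$. Use a label $(x,a)$ for each question and answer, and one sum rule for each question. For each losing tuple that can occur, add the sum rule formed by $(x,a)$, $(y,b)$ and a new label. The measurements of Fact 2 give defect 0, since $\tau(EE')=0$ implies $EE'=0$ for projections.

Suppose an assignment has defect at most $\gamma=1/(17t^2)$. If $\Sigma$ is the sum of the projections in a rule, then $\tau(\Sigma^2-\Sigma)\le2\gamma$. Expanding the square shows that any two of these projections satisfy $\tau(EE')\le2\gamma$.

For each question, put $K=\max(\Sigma,1)^{-1/2}$ and $M_a=KE_aK$, and add the remainder $(1-\Sigma)_+$ to one outcome. This is a POVM with $\|M_a-E_a\|_2\le3\gamma$. Let the players measure these POVMs and their transposes on a maximally entangled state. They lose with probability at most $8\gamma t^2<1/2$, so the machine halts. ∎

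### 2. Systems of unitaries

A *link system* has labels, an integer $m$, an integer $N_0$, and three kinds of link: *shift links* $(a,b,i)$, *twist links* $(a,b)$ and *test links* $(a,b)$. An assignment now gives unitaries $f_a(z)$ on $\mathbb C^D$. Define

$$\Theta(f)=N_0+\sum_{\rm test}\mathbb E_z\,\tau(f_a^\dagger f_b),$$

$$\mathrm{res}(f)=\Theta(f)+\sum_{\rm twist}\|f_b-\mathrm if_a\|_2^2+\sum_{\rm shift}\big\|\mathbf 1[z_i=0]\,(f_b(z+e_i)-f_a(z))\big\|_2^2 .$$

Encoding algebraic relations as linear dependences among unitaries goes back at least to Refs. [15, 16].

**Lemma 4.** *A projection system can be converted in polynomial time into a link system for which $\Theta$ is always real and nonnegative. In each dimension, an assignment of defect 0 yields $f$ with $\mathrm{res}(f)=0$, and any $f$ yields an assignment of defect at most $\mathrm{poly}(N)\sqrt{\mathrm{res}(f)}$.*

*Proof.* Introduce a reference label $o$, and a partner $a^*$ for each label $a$. Keep the shift rules as shift links, and add the shift links $(o,o,i)$ for all $i$. For every label $a$ and every sum rule $S$, we impose the relations

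$$3f_o+4\mathrm if_a-5f_{a^*}=0,\qquad \sum_{a\in S}f_a+2f_o-|S|f_o=0. \tag{C1}$$

To do so, write each relation as $g_1+\dots+g_t=0$, with every term of the form $\mathrm i^kf_b$ and $1\le k\le4$. Give each term a new label, joined to $b$ by a chain of $k$ twist links. Add a test link for every ordered pair of distinct terms in a relation. Let $N_0$ be the total number of terms. Then $\Theta$ is the sum of $\|g_1+\dots+g_t\|_2^2$ over all relations.

Given an assignment of defect 0, take $f_o=\mathbb I$, $f_a=\mathbb I-2E_a$ and $f_{a^*}=(3+4\mathrm if_a)/5$. These are unitary and give $\mathrm{res}(f)=0$.

Conversely, for any $f$, the shift links and the relations (C1) hold up to $\delta=\mathrm{poly}(N)\sqrt{\mathrm{res}(f)}$. Put $A_a=f_o^\dagger f_a$ and $Y=3+4\mathrm iA_a$. Since $\|Y\|\le7$ and $Y$ is within $\delta$ of five times a unitary,

$$12\|A_a-A_a^\dagger\|_2=\|Y^\dagger Y-25\|_2\le12\delta .$$

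Let $E_a$ project onto the eigenvalues of $A_a$ with negative real part. A unit complex number $\zeta$ is within $|\zeta-\bar\zeta|$ of the nearer of $\pm1$. Hence $\|A_a-(\mathbb I-2E_a)\|_2\le\delta$. Each sum rule now has error at most $(|S|+1)\delta/2$, and each shift rule has error at most $2\delta$. ∎

## D. Encoding constraints in single-site OTOCs

This appendix proves the main technical result.

**Proposition 1.** *From a projection system and a rational $\gamma\in(0,1]$ one can compute, in time $\mathrm{poly}(N,1/\gamma)$, a rational symmetric $3n\times3n$ matrix $C^*$, coefficients $J_{PQ}$ with $\sum|J_{PQ}|\le1$, and $\epsilon\ge1/\mathrm{poly}(N,1/\gamma)$. The following hold for every $D$.*

1. *If some assignment of dimension $D$ has defect 0, then $C^*=C^V$ for a traceless Hermitian unitary $V$ with bath dimension $D$.*
2. *If all assignments of dimension $D$ have defect at least $\gamma$, then every unitary $V$ with bath dimension $D$, Hermitian or not, satisfies $\sum J_{PQ}(C^V_{PQ}-C^*_{PQ})\ge2\epsilon$.*

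We pass to the link system of Lemma 4 and replace $\gamma$ by $\gamma^2/\mathrm{poly}(N)$. The two hypotheses become $\min\mathrm{res}=0$ and $\min\mathrm{res}\ge\gamma$. Adding a bit to $z$ does not change this minimum, so we may assume that no shift link uses $z_m$. Let $N_1$ be the number of test links.

### 1. Drawing the links in a hypercube

Name the labels by distinct even-weight strings in $\{0,1\}^\ell$, and likewise the links, with $2^\ell=\mathrm{poly}(N)$. A *word* is a string

$$w=(u,\lambda,s,z)\in\{0,1\}^\ell\times\{0,1\}^\ell\times\{0,1\}^{10}\times\{0,1\}^m .$$

We call $z$ the *data bits*. The *hub* of $(a,z)$ is the set of words $(a,\lambda,0,z)$ with $\lambda$ arbitrary. It will store $f_a(z)$.

Take a link named $\lambda$ from $a$ to $b$. Take any $z$, with $z_i=0$ in the case of a shift link $(a,b,i)$. We define a *left route* and a *right route*. Both start at $(a,\lambda,0,z)$, flip one bit per step, and have three legs. The first leg raises bits in the following order, where $j$ stands for $s_j$.

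| Link | Left route | Right route |
|---|---|---|
| shift | $1,2,z_i,3,4,\dots,10$ | $1,2,3,z_i,4,\dots,10$ |
| twist | $1,2,\dots,10$ | $1,2,3,5,6,4,7,8,9,10$ |
| test | $1,2,\dots,10$ | $1,2,3,4,5,6,8,9,7,10$ |

The second leg changes $u$ from $a$ to $b$, flipping the differing bits in order. The third leg lowers $s_1,\dots,s_{10}$ in order. Both routes end in the hub of $(b,z)$, or of $(b,z+e_i)$ for a shift link.

Let $W_L$ be the union of the hubs and left routes, and $W_R$ the union of the hubs and right routes. Let $\rho:W_L\to W_R$ be the bijection that fixes the hubs and matches corresponding routes position by position.

Partition the bits of a word into *groups*. One group is $\{s_3,z_1,\dots,z_m\}$, another is $\{s_4,\dots,s_9\}$, and the rest are singletons. An *exchange* swaps a 0 and a 1 within one group.

**Lemma 5.** *The following hold, also with left and right interchanged.*

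1. *Adjacent words of $W_L$ lie in one hub, or are consecutive on a route, or are parallel. Here parallel means that they differ in a data bit and either are both hub words or have the same position on two routes of one link.*
2. *The map $\rho$ fixes $W_L\cap W_R$ pointwise. If $w\in W_L\setminus W_R$, then $\rho w$ is the only word of $W_R\setminus W_L$ obtained from $w$ by an exchange.*

*Proof.* (1) Hub words have $s=0$, and interior words of routes have $s\ne0$. Distinct names differ in at least two bits. So hubs of different labels are not adjacent, and neither are interior words of different links. An interior word adjacent to a hub has $|s|=1$, so it is next to an end of its route.

Now take two interior words of one link. If their routes differ, they differ in a data bit that the link does not move, and adjacency makes them parallel. On a single route, no bit is flipped twice within legs 1–2 or within legs 2–3. A word inside leg 1 and a word inside leg 3 differ in both $s_1$ and $s_{10}$.

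(2) For a shift link, the two routes differ in one word. It has $(z_i,s_3)=(1,0)$ on the left and $(0,1)$ on the right. For a twist link they differ in two words, with $s_4s_5s_6=100,110$ on the left and $010,011$ on the right. Test links behave in the same way on $s_7s_8s_9$. None of these patterns occurs on the other side of that link. An exchange preserves $\lambda$ and the weight of each group, which leaves only $\rho w$. ∎

### 2. A permutation certified by the $ZZ$ entries

A *core* is a string $y=(\mu,\nu,w)$ with $\mu,\nu\in\{0,1\}^3$. It has $h=2\ell+16$ non-data bits. The *active* cores are

$$(000,000,w)\ \text{ for }w\in W_L,\qquad(111,000,w)\ \text{ for }w\in W_R,$$

and their bitwise complements. Such a core and its complement are *plain* if $w\in W_L\cap W_R$, and *marked* otherwise. All other cores are *idle*.

Fix the non-data bits. The values of $z$ that make the core idle form the empty set, a half-cube $\{z_i=c\}$, or the whole cube. This partitions the idle cores into at most $2^h$ subcubes, which we call *cells*. Complementation pairs the cells as $K_\kappa,\overline K_\kappa$. Let $\alpha_\kappa\in\{0,\pm1\}^{h+m}$ be the integer vector whose addition to a core of $K_\kappa$ flips exactly the bits that this cell fixes. Let $\omega_\kappa\in\{h,h+1\}$ be the number of those bits.

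Give each pair of cells a binary counter $v_\kappa\in\{0,\dots,R-1\}$. Here $R\ge4$ is a power of two, chosen at the end. The strings $x=(y,v)$ label the computational basis of our $n$ qubits. Define an involution $\pi$ as follows.

- On *active* strings, $\pi$ keeps $v$. It swaps $(000,000,w)$ with $(111,000,\rho w)$, and likewise their complements.
- For $y\in K_\kappa$, it adds $\alpha_\kappa$ to $y$ and 1 to $v_\kappa$. For $y\in\overline K_\kappa$, it subtracts them. Such strings are *moving*.
- If this would take the counter out of range, then instead $\pi x=x$. Such strings are *stuck*, and their fraction is at most $1/R$.

For a function $\varphi$ from strings to unitaries on the bath, put

$$V_\varphi=\sum_x|\pi x\rangle\langle x|\otimes\varphi(x).$$

Its $ZZ$ entries do not depend on $\varphi$.

**Lemma 6 (Rigidity).** *There is an explicit affine function $\mathcal L_0$ of the $ZZ$ entries, with coefficients of total size $\mathrm{poly}(N)R^2$, that vanishes on every $V_\varphi$. For every unitary $V$ there is a $\varphi$ with*

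$$\|V-V_\varphi\|_2^2\le2\big(\mathcal L_0(V)+16/R\big).$$

*Proof.* For $x=(y,v)$ and $x'=(y',v')$, form the integer vectors $\delta=y'-y$ and $\Delta=v'-v$. Let $\xi$ be $\delta-\sum_\kappa\Delta_\kappa\alpha_\kappa$ with the $\mu$ coordinates deleted. Treat the bits of $\nu$ as singleton groups. Define

$$t_\kappa=(2\omega_\kappa-1)\Delta_\kappa^2-2\Delta_\kappa\langle\alpha_\kappa,\delta\rangle,\qquad \Phi=\sum_j\xi_j^2+3\sum_{\text{groups }G}\Big(\sum_{j\in G}\xi_j\Big)^2,$$

$$q(x,x')=4\sum_\kappa t_\kappa+4\sum_{j\in\mu}(1-\delta_j^2)+\Phi .$$

We have $t_\kappa=0$ if $\Delta_\kappa=0$. We have $t_\kappa=-1$ if $\Delta_\kappa=1$, $y\in K_\kappa$ and $y'\in\overline K_\kappa$, or in the reverse situation. In all other cases $t_\kappa\ge1$. Next, $\Phi=0$ if $\xi=0$, and $\Phi=2$ if $\xi$ consists of one $+1$ and one $-1$ in the same group. Otherwise $\Phi\ge4$.

We add dual potentials, as in optimal transport. On plain, marked and idle cores respectively, let $\phi$ take the values $-1,-2,1$ and let $\psi$ take the values $1,0,3$. Put $\tilde q(x,x')=q(x,x')+\phi(y)+\psi(y')$. We claim that

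$$\tilde q(x,x')\ge1\ \text{ if }x'\ne\pi x,\qquad\tilde q(x,\pi x)=16\cdot\mathbf 1[x\text{ is stuck}]. \tag{D1}$$

For active $x$, no $t_\kappa$ is negative. So $q<4$ requires that $\Delta=0$, that $\mu$ is flipped, and that the rest of the core is unchanged ($q=0$) or undergoes an exchange ($q=2$). There are three cases.

- *Plain $x$.* The target with $q=0$ is $\pi x$, which is plain, so $\tilde q=0$. Every other target has $q\ge2$ and $\tilde q\ge1$.
- *Marked $x$.* The target with $q=0$ is idle, so $\tilde q=1$. By Lemma 5, the only marked target with $q=2$ is $\pi x$, for which $\tilde q=0$. Every other target has $q+\psi\ge3$.
- *Idle $x$.* Only the counter of its own cell can give $t_\kappa=-1$. If it does not, then $q\ge0$ and $\tilde q\ge1$. If it does, then $x$ is moving and $x'$ is idle, so $\tilde q=q+4$. This is 0 for $x'=\pi x$ and at least 2 otherwise.

A stuck string has $\tilde q(x,x)=12+1+3=16$. This proves (D1).

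Now let $V_{x'x}$ be the $D\times D$ blocks of $V$. The distribution $p(x,x')=2^{-n}\|V_{x'x}\|_2^2$ has uniform marginals, and $C^V_{Z_kZ_j}=\mathbb E_p(-1)^{x'_k+x_j}$. Since $q$ is a quadratic polynomial in the bits,

$$\mathcal L_0(V)=\mathbb E_p\,q(x,x')-\mathbb E_x\,q(x,\pi x)$$

is an affine function of the $ZZ$ entries, of the stated size. Replacing $q$ by $\tilde q$ does not change it. Hence (D1) gives

$$\eta:=\Pr\nolimits_p[x'\ne\pi x]\le\mathcal L_0(V)+16/R .$$

Let $\varphi(x)$ be a unitary polar factor of the contraction $V_{\pi x,x}$. Then $\|V_{\pi x,x}-\varphi(x)\|_2^2\le1-\|V_{\pi x,x}\|_2^2$. These blocks contribute at most $\eta$ to $\|V-V_\varphi\|_2^2$, and the remaining blocks contribute $\eta$. ∎

### 3. The remaining entries and the target table

A *bond* is a pair $(x,x+e_j)$ with $x_j=0$ whose images under $\pi$ are adjacent. Its *class* is $(j,k)$, where $k$ is the bit in which the images differ. Its *value* is $\tau(\varphi(x)^\dagger\varphi(x+e_j))$.

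**Lemma 7.** *Every bond of class $(j,k)$ has $(\pi x)_k=0$ and is of one of the following types.*

1. *Both ends are stuck, and $j=k$.*
2. *Both ends are moving and lie in the same cell, and $j=k$ is a data bit or a counter bit.*
3. *Both ends are active.*

*Every adjacent pair of active strings is a bond. It has $j=k$ unless it is a step at which the left and right routes flip different bits.*

*Proof.* On $(\mu,\nu)$, the mask $x\oplus\pi x$ equals $111000$, $111111$ or $000000$ for active, moving and stuck strings respectively. The masks at the two ends of a bond differ in at most two bits, so the ends have the same type. The stuck case is immediate.

Suppose adjacent moving strings lie in different cells. These cells are not complementary, so the images differ in two counters and are not adjacent. Within one cell, $\pi$ is an integer translation of $(y,v)$. It preserves the difference between the two ends, so adjacent images differ in the same bit and in the same direction.

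Adjacent active strings have the same $\mu$ and $\nu$. They differ in a counter bit or are described by Lemma 5(1). The claims follow because corresponding steps of two routes both raise a bit or both lower one. ∎

On left routes, the steps with $j\ne k$ have the following classes.

- Shift links give $(z_i,s_3)$ and $(s_3,z_i)$.
- Twist links give $(s_4,s_5)$, $(s_5,s_6)$ and $(s_6,s_4)$.
- Test links give $(s_7,s_8)$, $(s_8,s_9)$ and $(s_9,s_7)$.

Complementing the cores of an active bond preserves its class. Applying $\pi$ to a bond transposes its class.

Let $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$. The entries with $X$ and $Y$ probes are linearly equivalent to the complex numbers

$$M_{jk}=\tau(V^\dagger\sigma_k^-V\sigma_j^+),\qquad M'_{jk}=\tau(V^\dagger\sigma_k^+V\sigma_j^+).$$

For $V=V_\varphi$, evaluating the trace and using Lemma 7 gives

$$M_{jk}=2^{-n}\sum_{\text{bonds of class }(j,k)}\text{value},\qquad M'_{jk}=0. \tag{D2}$$

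Entries with exactly one $Z$ probe vanish, because $V_\varphi^\dagger Z_kV_\varphi$ and $V_\varphi Z_jV_\varphi^\dagger$ are diagonal.

Let $b_{jk}$ be $2^{-n}$ times the number of bonds of class $(j,k)$. Assign a target value $\zeta_{jk}$ to each class.

| Class | $(s_4,s_5)$ | $(s_5,s_4)$ | $(s_7,s_8)$ and $(s_8,s_7)$ | $(z_i,z_i)$ | all others |
|---|---|---|---|---|---|
| $\zeta_{jk}$ | $\mathrm i$ | $-\mathrm i$ | $-N_0/N_1$ | $0$ | $1$ |

Define $C^*$ by $M_{jk}=\zeta_{jk}b_{jk}$ and $M'_{jk}=0$, with all entries that involve a $Z$ probe equal to those of $V_\varphi$. It is symmetric because $\pi$ is an involution and $\zeta_{kj}=\bar\zeta_{jk}$.

The mask $x\oplus\pi x$ is found by reading the $h$ non-data bits, at most one data bit and at most one counter. So each $b_{jk}$ and each $ZZ$ entry can be computed exactly by enumerating $\mathrm{poly}(N,R)$ cases.

### 4. Completeness

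Suppose $\mathrm{res}(f)=0$. Define $\varphi_0$ on $W_L$ to equal $f_a(z)$ on the hub of $(a,z)$. Extend it as a constant along each shift route. On a twist or test route, use the value of the starting hub until the step of class $(s_4,s_5)$ or $(s_7,s_8)$, and the value of the final hub afterwards.

Now define $\varphi$, with angles $\vartheta_i$ still to be chosen.

- At core $(000,000,w)$ with $w\in W_L$, put $\varphi=\varphi_0(w)$. At its complement, put $\varphi=\varphi_0(w)^\dagger$.
- On moving strings with core in some $K_\kappa$, put $\varphi=\exp(\mathrm i\sum_i\vartheta_iz_i)\,\mathbb I$.
- On the images of all these strings, put $\varphi(\pi x)=\varphi(x)^\dagger$.
- On stuck strings, put $\varphi=(-1)^{z_m}\mathbb I$.

Then $V_\varphi$ is a Hermitian unitary. It is traceless because no cell fixes $z_m$.

Complementing an active bond preserves its value, and applying $\pi$ to any bond conjugates its value. By Lemma 7, every bond outside the classes $(z_i,z_i)$, $(s_7,s_8)$ and $(s_8,s_7)$ therefore has its target value. The last two classes have the target value on average, since $\Theta(f)=0$.

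For the data classes, (D2) gives $M_{z_iz_i}=c_i\cos\vartheta_i+r_i$. The first term comes from moving bonds. The second comes from active and stuck bonds, and it is real and independent of the angles. Every core with $\mu\notin\{000,111\}$ lies in a cell that fixes no data bit. At most $1/16$ of the cores are active. Hence

$$c_i\ge\tfrac12\cdot\tfrac34\big(1-\tfrac1R\big)\ge\tfrac9{32},\qquad|r_i|\le\tfrac12\big(\tfrac1{16}+\tfrac1R\big)\le\tfrac5{32}.$$

Choose $\cos\vartheta_i=-r_i/c_i$. The table of $V_\varphi$ is now exactly $C^*$, which proves part 1 of Proposition 1.

### 5. Soundness

Suppose $\mathrm{res}(f)\ge\gamma$ for all $f$ of dimension $D$. Call a class a *wire class* if both its bits belong to the core and it is none of $(z_i,z_i)$, $(s_7,s_8)$ and $(s_8,s_7)$. Define two affine functions of the table:

$$\mathcal L_1=2\sum_{\rm wire}\big(b_{jk}-\mathrm{Re}\,\bar\zeta_{jk}M_{jk}\big),\qquad\mathcal L_2=N_0+2^{h-1}\,\mathrm{Re}\,M_{s_7s_8}.$$

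Both vanish at $C^*$, since $b_{s_7s_8}=2^{1-h}N_1$. By (D2),

$$\mathcal L_1(V_\varphi)=2^{-n}\sum_{\text{wire bonds}}\|\varphi(x+e_j)-\zeta_{jk}\varphi(x)\|_2^2 . \tag{D3}$$

We first treat $V=V_\varphi$, for arbitrary $\varphi$. A *copy* $c$ consists of a counter setting $v$ and a choice of whether to complement. There are $2^{n-h-m+1}$ copies. For $w\in W_L$ and $y=(000,000,w)$, put $\varphi_c(w)=\varphi(y,v)$ or $\varphi_c(w)=\varphi(\bar y,v)^\dagger$ accordingly. Each adjacent pair in $W_L$ gives one bond in each copy, and all these bonds are distinct. The value of such a bond, and its term in (D3), are those of $\varphi_c$ on the pair.

Put $f^c_a(z)=\varphi_c(a,0,0,z)$. For a link from $a$ to $b$, walk from $(a,0,0,z)$ through the hub, along the left route, and through the final hub to the word with $\lambda=0$. This takes at most $3\ell+21$ steps. All of them lie in wire classes, apart from one step of class $(s_7,s_8)$ for a test link. By (D3), each wire step has root-mean-square error, over $c$ and $z$, at most

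$$\chi=\big(2^{h-1}\mathcal L_1(V_\varphi)\big)^{1/2}.$$

By the triangle inequality, each shift or twist link has root-mean-square error at most $(3\ell+21)\chi$. Errors never exceed 2, so its mean squared error is at most twice this bound. For a test link, $\mathbb E_{c,z}\,\tau(f_a^{c\dagger}f_b^c)$ is within $(3\ell+21)\chi$ of the mean value of its $(s_7,s_8)$ step. These mean values sum to $2^{h-1}M_{s_7s_8}$. Therefore

$$\gamma\le\mathbb E_c\,\mathrm{res}(f^c)\le\mathcal L_2(V_\varphi)+p_1\sqrt{\mathcal L_1(V_\varphi)},\qquad p_1=\mathrm{poly}(N).$$

We make this linear with the inequality

$$p\sqrt t\le\gamma/4+p^2t/\gamma. \tag{D4}$$

It shows that $\mathcal L_3=\mathcal L_2+(p_1^2/\gamma)\mathcal L_1$ is at least $3\gamma/4$ on every $V_\varphi$.

Now let $V$ be any unitary, and take $\varphi$ from Lemma 6. Each $M_{jk}$ differs between $V$ and $V_\varphi$ by at most $2\|V-V_\varphi\|_2$. Hence

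$$\mathcal L_3(V)\ge\tfrac34\gamma-p_2\sqrt{\mathcal L_0(V)+16/R},\qquad p_2=\mathrm{poly}(N,1/\gamma).$$

The number $p_2$ does not depend on $R$, because the linear part of $\mathcal L_3$ involves only core bits. Put $\Gamma=p_2^2/\gamma$, and let $R$ be the least admissible power of two above $64\Gamma/\gamma$. Applying (D4) again gives

$$\mathcal L_3(V)+\Gamma\mathcal L_0(V)\ge\gamma/2-16\Gamma/R\ge\gamma/4 .$$

The left side is an affine function of $C^V$ that vanishes at $C^*$. Its coefficients have total size $\mathrm{poly}(N,1/\gamma)$. Dividing by that size gives $J$ and $\epsilon$, and proves part 2 of Proposition 1. ∎

## E. Proofs of the lower bounds and separations

*Proof of Theorems 3 and 4.* Containment was shown in Section III. In case 2 of Proposition 1, some entry of $C^V-C^*$ has magnitude at least $2\epsilon$. Combining the proposition with Lemma 2 at $D=1$ gives NEXP-hardness. Combining it with Lemma 3 over all $D$ reduces the halting problem to consistency for unitary tables. ∎

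*Proof of Corollary 1.* For containment, guess the state vector to sufficient precision. For hardness, apply Lemma 2 and Proposition 1, and put

$$H=\sum J_{PQ}\,P\otimes Q^T,\qquad a=\sum J_{PQ}\,C^*_{PQ}.$$

The maximally entangled states are exactly the states $|V\rangle\!\rangle$ with $V$ unitary. For a yes-instance, one of them has energy $a$. For a no-instance, all of them have energy at least $a+2\epsilon$.

Squared Hellinger distance is bounded by relative entropy. Applied to the Schmidt coefficients, this shows that a pure state of entropy at least $n-\epsilon^2/4$ is within Euclidean distance $\epsilon/2$ of a maximally entangled state. For a no-instance, its energy is therefore at least $a+\epsilon$. ∎

*Proof of Corollary 2.* A computable bound on the bath dimension, applied at error $\epsilon/2$, would make the search of Section III finite. This contradicts Theorem 4.

If the closure of the unitary tables equalled the set of noisy tables for every $n$, the semidefinite program of Theorem 1 would decide the problem of Theorem 4. So for some $n$ a noisy table lies outside this closed convex set, and a hyperplane separates them. ∎
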